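# A short regret analysis of follow the perturbed optimistic policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online learning in loop-free stochastic shortest path problems with adversarial rewards and unknown transitions. The main theorem of Neu, György and Szepesvári (2012) bounds the expected regret of their algorithm, FPOP, by $\tilde O(L|\mathcal X||\mathcal A|\sqrt T)$. We give a short, self-contained proof that telescopes one inequality for one potential. It yields the stronger bound $\tilde O(L|\mathcal X|\sqrt{|\mathcal A|T})$. The proof covers FPOP as printed, which redraws its perturbation in every episode, and also allows the confidence sets to be updated only when a visit count doubles. An independent appendix shows that redrawing is needed: if the perturbation is also frozen between doublings, the theorem fails for every choice of parameters.

## 1 Introduction

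This paper concerns a learner that repeatedly crosses a layered Markovian environment. It does not know the transition probabilities, and the rewards change arbitrarily from one crossing to the next. Neu, György and Szepesvári (2012), henceforth NGS, proposed the algorithm "follow the perturbed optimistic policy" (FPOP) for this problem and stated the first regret bound of order $\sqrt T$.

Several analyses have appeared since (Table 1). The closest to ours is that of Wang and Dong (2020), who sharpen the bound for FPOP by adding a stability argument to the lemmas of NGS. The simplest earlier proof we know of a bound at least as strong as that of NGS is by Rosenberg and Mansour (2019), for a mirror descent algorithm. Other approaches use policy optimization (Cai et al., 2020; Shani et al., 2020) or perturbations under bandit feedback (Dai et al., 2022). Longer arguments give the optimal dependence on the number of states (Tiapkin et al., 2025) and the minimax leading term (Li and Tsuchiya, 2026).

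| paper | algorithm | regret, up to logarithms | steps besides confidence sets and summing their radii |
|---|---|---|---|
| NGS | FPOP | $LXA\sqrt T$ | be-the-leader induction, epoch count, density ratio, occupancy induction, Azuma's inequality |
| Rosenberg and Mansour | UC-O-REPS | $LX\sqrt{AT}$ | convex occupancy formulation, entropic mirror descent, occupancy error bound, martingale concentration |
| Wang and Dong | FPOP | $LX\sqrt{AT}$ (equal layers) | Lemmas 2 and 5 of NGS, stability of value iteration |
| this paper | FPOP | $LX\sqrt{AT}$ | a coupling and a one-step inequality |

*Table 1: Related analyses, with $X=|\mathcal X|$ and $A=|\mathcal A|$. The bound of Rosenberg and Mansour also holds with high probability.*

### 1.1 Our contributions

We follow the perturbed optimistic value, *averaged over the perturbation*. Redrawing the perturbation does not change this potential, and shrinking the confidence set can only lower it. New epochs are therefore free, whereas NGS pay for the perturbation once per epoch. The increase of the potential in an episode is charged directly to the learner's own path, so we need neither occupancy measures nor martingale concentration. The only concentration result used is Hoeffding's inequality for independent variables.

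The individual tools are classical. The averaged maximum is the potential of Abernethy et al. (2014), and shifting an exponential perturbation is due to Kalai and Vempala (2005). Hutter and Poland (2005) use fresh perturbations to cope with adaptivity. Our Lemma 1 is a form of the simulation lemma of Kearns and Singh (2002). Lemmas 2 and 4 follow Weissman et al. (2003) and Jaksch et al. (2010), and nesting the confidence sets is an idea of NGS. We prove all four lemmas in full.

The epoch rule of NGS can be read in two ways. Section 4.2 explains why their theorem holds under the literal reading and needs a correction under the other.

## 2 Problem formulation

The finite state space $\mathcal X$ is a disjoint union of layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and $\mathcal A$ is a finite action set. A *transition function* $Q$ assigns to each pair $(x,a)\in\mathcal X_l\times\mathcal A$, $l<L$, a distribution $Q(\cdot|x,a)$ on $\mathcal X_{l+1}$. The learner knows the layers but not the true transition function $P$.

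Reward functions $r_1,\dots,r_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed arbitrarily. In episode $t$ the learner picks a policy $\pi_t:\mathcal X\to\mathcal A$ and follows it from $x_0$ to $x_L$ under $P$. It observes its path $(x^t_l,a^t_l)_{l<L}$ and then all of $r_t$. We write $d=|\mathcal X||\mathcal A|$ and $R_t=r_1+\dots+r_t$, with $R_0=0$.

## 3 Tools for SSPs

Let $W(r,\pi,Q)$ be the expected sum of $r$ over the $L$ pairs visited by $\pi$ under $Q$. It is linear in $r$. The expected regret is
$$
\hat L_T=V_T^*-\mathbb E\sum_{t=1}^T W(r_t,\pi_t,P),\qquad V_T^*=\max_\pi W(R_T,\pi,P).
$$

**Lemma 1.** *Suppose that $r$ takes values in $[0,1]$ and that $\|Q(\cdot|x,a)-P(\cdot|x,a)\|_1\le 2b(x,a)$ for all pairs. Then for every policy $\pi$,*
$$
W(r,\pi,Q)\le W(r,\pi,P)+L\,W(b,\pi,P).
$$

*Proof.* Run $\pi$ under $P$ and $Q$ together, coupling the transitions maximally while the two walks agree. From a common state $x$ they separate with probability at most $b(x,\pi(x))$. Summing over the states visited by the $P$-walk, they ever separate with probability at most $W(b,\pi,P)$. Their total rewards then differ by at most $L$, and otherwise they are equal. ∎

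## 4 The algorithm and its regret

FPOP has parameters $\eta>0$ and $\delta\in(0,1)$. Let $Y$ denote a vector indexed by $\mathcal X\times\mathcal A$ with independent exponential entries of mean $1/\eta$.

> **Algorithm 1 (FPOP).** In episode $t=1,\dots,T$:
> 1. Form the confidence set $\mathcal P_t$ of Section 4.1.
> 2. Draw an independent copy $Y_t$ of $Y$.
> 3. Choose $(\pi_t,\tilde P_t)$ to maximize $W(R_{t-1}+Y_t,\pi,Q)$ over all policies $\pi$ and all $Q\in\mathcal P_t$, and follow $\pi_t$.

Ties are broken by a fixed measurable rule. If $\mathcal P_t$ is empty, any policy may be used. Put $\Lambda=\ln(Td/\delta)$.

**Theorem 1.** *For all $T$, $\eta$ and $\delta$, and with either epoch test of Section 4.1,*
$$
\hat L_T\le \frac{L(1+\ln d)}{\eta}+\eta dLT+4L|\mathcal X|\sqrt{|\mathcal A|T\Lambda}+2\delta LT .
$$
*In particular, for $T\ge2$, taking $\eta=\sqrt{(1+\ln d)/(dT)}$ and $\delta=1/T$ gives $\hat L_T=\tilde O(L|\mathcal X|\sqrt{|\mathcal A|T})$.*

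The tuning of NGS, in which $\delta=1/T$ and $\eta$ equals $T^{-1/2}$ up to logarithms, gives their bound $\tilde O(L|\mathcal X||\mathcal A|\sqrt T)$.

### 4.1 The confidence sets

Episodes are grouped into epochs. Let $N_t(x,a)$ count the visits to $(x,a)$ before the epoch containing $t$. Let $\bar P_t(\cdot|x,a)$ be the empirical distribution of their successors, or zero if there were no visits. For $x\in\mathcal X_l$ put
$$
b_t(x,a)=\sqrt{\frac{2|\mathcal X_{l+1}|\Lambda}{\max\{1,N_t(x,a)\}}}.
$$
The set $\mathcal P_t$ consists of the transition functions $Q$ such that
$$
\|Q(\cdot|x,a)-\bar P_s(\cdot|x,a)\|_1\le b_s(x,a)\quad\text{for all pairs and all }s\le t .
$$
The constraint is void when $N_s(x,a)=0$, since then $b_s(x,a)>1$.

Let $n(x,a)$ count the visits within the current epoch. The epoch ends after episode $t$ if some pair in $\mathcal X\times\mathcal A$ passes the epoch test, which may be either
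$$
\text{(E)}\quad n(x,a)\ge N_t(x,a)\qquad\text{or}\qquad\text{(D)}\quad n(x,a)\ge\max\{1,N_t(x,a)\}.
$$

**Lemma 2.** *With probability at least $1-2\delta$, we have $P\in\mathcal P_t$ for all $t\le T$.*

*Proof.* Give each pair an i.i.d. list of successors, to be read one per visit. Fix a pair whose successor distribution $p$ lives on a layer of size $k$, and let $\hat p_n$ be the empirical distribution of the first $n$ entries.

We have $\|\hat p_n-p\|_1=\max_{s\in\{\pm1\}^k}\langle s,\hat p_n-p\rangle$. Hoeffding's inequality says that an average of $n$ independent variables in $[-1,1]$ exceeds its mean by $\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$. Since $e^\Lambda\ge2$,
$$
\mathbb P\Big(\|\hat p_n-p\|_1>\sqrt{2k\Lambda/n}\Big)\le(2e^{-\Lambda})^k\le\frac{2\delta}{Td}.
$$
Sum over the pairs and over $n\le T$. ∎

### 4.2 The two epoch tests

Test (E) is the one printed in Step 5 of Algorithm 1 of NGS, who draw a new perturbation at the start of each epoch. Any unvisited pair passes this test, and the pairs $(x_L,a)$ are never visited. Every epoch therefore lasts one episode, so their printed algorithm is exactly ours with test (E).

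Their analysis, however, counts only $O(d\log T)$ epochs, which suggests that they intended the doubling test (D) of Jaksch et al. (2010). Theorem 1 covers this test too, provided the perturbation is still redrawn in every episode.

Suppose instead that the perturbation is frozen during each doubling epoch. Then which epoch contains episode $t$ depends on the perturbations. The perturbation in force at time $t$ need no longer be exponentially distributed, as the proof of Lemma 3 of NGS requires. No other proof can avoid this problem, because Appendix A shows that the claimed bound is false for the frozen variant.

## 5 Analysis

We first remove the failure event of Lemma 2. From the first episode in which $P\notin\mathcal P_t$, if there is one, replace the confidence sets by $\{P\}$, while continuing to compute the counts and radii. By Lemma 2, this changes the expected regret by at most $2\delta LT$. We analyze the modified run, in which the sets $\mathcal P_t$ always decrease, always contain $P$, and satisfy
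$$
\|Q(\cdot|x,a)-P(\cdot|x,a)\|_1\le2b_t(x,a)\qquad\text{for all }Q\in\mathcal P_t. \tag{1}
$$

Define the potential
$$
F_t(R)=\mathbb E_Y\max_{\pi,\;Q\in\mathcal P_t}W(R+Y,\pi,Q),
$$
where only $Y$ is averaged. Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. The next lemma is the core of the proof.

**Lemma 3.** *For every $t$,*
$$
F_t(R_t)-F_t(R_{t-1})\le\mathbb E_t\big[W(r_t,\pi_t,P)+L\,W(b_t,\pi_t,P)\big]+\eta dL .
$$

*Proof.* Fix the past. Let $g(y)\in[0,L]$ be the value under $r_t$ of the pair $(\pi,Q)$ that the algorithm selects when $Y_t=y$. The pair selected for $y+r_t$ is optimal for the reward $R_t+y$. It is also a candidate for $R_{t-1}+y$, where its value is smaller by $g(y+r_t)$. Hence
$$
F_t(R_t)-F_t(R_{t-1})\le\mathbb E_Y\, g(Y+r_t).
$$
By memorylessness, $Y+r_t$ is distributed as $Y$ conditioned on the coordinatewise event $Y\ge r_t$. This event has probability $e^{-\eta\|r_t\|_1}\ge1-\eta d$, so
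$$
\mathbb E_Y\,g(Y+r_t)\le\mathbb E_Y\,g(Y)+\eta dL=\mathbb E_t\,W(r_t,\pi_t,\tilde P_t)+\eta dL .
$$
Now apply Lemma 1, using (1). ∎

It remains to add up the radii that the learner meets.

**Lemma 4.** $\displaystyle\mathbb E\sum_{t=1}^TW(b_t,\pi_t,P)\le4|\mathcal X|\sqrt{|\mathcal A|T\Lambda}$.

*Proof.* The left side equals $\mathbb E\sum_{t,l}b_t(x^t_l,a^t_l)$. Under either test, the $k$-th visit to a pair occurs when $\max\{1,N_t\}\ge k/2$. A pair in layer $l$ that is visited $n$ times therefore contributes at most
$$
\sum_{k=1}^n2\sqrt{|\mathcal X_{l+1}|\Lambda/k}\le4\sqrt{|\mathcal X_{l+1}|\Lambda n}.
$$
The $|\mathcal X_l||\mathcal A|$ pairs of the layer share $T$ visits. By Cauchy–Schwarz, they contribute at most $4\sqrt{|\mathcal X_l||\mathcal X_{l+1}||\mathcal A|T\Lambda}$ together. Finally, $\sum_l\sqrt{|\mathcal X_l||\mathcal X_{l+1}|}\le|\mathcal X|$. ∎

*Proof of Theorem 1.* Since $P\in\mathcal P_T$, $Y\ge0$ and $F_t\le F_{t-1}$,
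$$
V_T^*\le F_T(R_T)\le F_1(0)+\sum_{t=1}^T\big(F_t(R_t)-F_t(R_{t-1})\big).
$$
Moreover,
$$
F_1(0)\le L\,\mathbb E\|Y\|_\infty\le L\int_0^\infty\min\{1,de^{-\eta s}\}\,\mathrm ds=\frac{L(1+\ln d)}\eta .
$$
Take expectations, apply Lemmas 3 and 4, and add $2\delta LT$ to return to the original run. ∎

## 6 Conclusions and future work

Averaging over the perturbation before telescoping removes the cost of epochs from the analysis of FPOP. This shortens the proof and saves a factor $\sqrt{|\mathcal A|}$. We do not know whether an equally short argument can reach the minimax rate $L\sqrt{|\mathcal X||\mathcal A|T}$, or what the exact regret of the frozen variant is.

## A The perturbation cannot be frozen

Nothing in this appendix is used in the proof of Theorem 1.

The *frozen variant* uses test (D) and one perturbation per epoch. As in NGS, it solves its maximization by backward dynamic programming, so its policy is greedy in every state. Altschuler and Talwar (2018) observed that a single perturbation is unlucky with polynomially small probability. The main construction below ends epochs selectively, so as to keep unlucky perturbations and discard the others.

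**Proposition 1.** *Let $L$ be large and $T=\lceil e^{\ln^2L}\rceil$. There is a layered state space with $|\mathcal X|=\Theta(L^2)$ and $\mathcal A=\{0,1\}$ such that, for every $\eta$ and $\delta$, some $P$ and some fixed reward sequence give the frozen variant expected regret $\Omega(L^{5/4}|\mathcal X||\mathcal A|\sqrt T)$.*

Here $L=T^{o(1)}$, $\ln T=L^{o(1)}$ and $T>d^2$, so this rules out a bound of $\tilde O(L|\mathcal X||\mathcal A|\sqrt T)$. We must force regret $cL^{13/4}\sqrt T$, where $c$ denotes positive absolute constants.

### A.1 Conventions

Each *middle* layer $1,\dots,L-2$ is a copy of $\{+,-\}\times\{1,\dots,L\}$. Layer $L-1$ contains a state $o$ and $2L^2$ *triggers* of each sign.

There are at most $K=d(2+\log_2T)=T^{o(1)}$ epochs, since a pair that ends an epoch makes its count positive or doubles it. We discard events of probability $T^{-\omega(1)}$, which affect the regret by $o(1)$. We may thus assume the following.

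- All perturbation entries lie in $(0,B)$, where $B=\lceil\ln^2T/\eta\rceil$.
- Every empirical row with $N_t\ge1$ is within $b_t/2$ of the true row, so $P\in\mathcal P_t$. Indeed, rows into $x_L$ are exact. For the others, the calculation of Lemma 2 gives failure probability $(2e^{-\Lambda/4})^k$ with $k\ge2L$.

Except in Case 3, we shift rewards to $[-\frac12,\frac12]$, which changes neither the decisions nor the regret. The policy that always plays $0$ will earn zero, so the regret is at least minus the learner's expected gain.

A scalar $u$ will record the cumulative reward for playing $1$ at $x_0$. Suppose that within one epoch the first action is a function $f(u)\in\{0,1\}$. A *round trip* of $u$ from $-v$ to $v$ and back, in steps of size $h$, gives the learner the telescoping gain
$$
h\big(f(-v)-f(v)\big). \tag{2}
$$

### A.2 Extreme parameters

In Cases 1 and 2, $P$ is arbitrary and only $(x_0,1)$ is rewarded. In epoch $i$ the first action is $1$ exactly when $u+S_i>0$, where $S_i$ is the difference of the two optimistic action values at zero reward. The later actions do not involve $u$. We have $|S_i|<LB$. Given the past, $S_i$ has density at most $\eta/2$, because it contains the independent summand $Y(x_0,1)-Y(x_0,0)$.

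**Case 1: $\eta<T^{-0.51}$.** Let $n=\lceil T^{0.505}\rceil$. Under zero rewards, all $|S_i|$ exceed $n$ with probability at least $1-Kn\eta-o(1)=1-o(1)$. On this event the learner behaves identically whether $(x_0,1)$ pays $\frac12$ or $-\frac12$ in the first $n$ episodes, so the two regrets sum to $n/2$. Both are always nonnegative, so one has expectation at least $n/5$.

**Case 2: $\eta>T^{-0.49}$.** Make $T^{0.51-o(1)}$ or more round trips with $v=LB$ and $h=\frac12$. By (2), each trip inside one epoch gains $-\frac12$. The other trips gain at most $2LBK\le T^{0.49+o(1)}$ in total. The regret is at least $T^{0.51-o(1)}$.

From now on $T^{-0.51}\le\eta\le T^{-0.49}$, so $T^{0.49}\le B\le T^{0.51+o(1)}$.

**Case 3: $\Lambda>T^{0.1}$.** Let $\Delta=T^{-0.46}$. From $x_0$, action $0$ reaches a state $x^*$ surely, and action $1$ reaches it with probability $1-2\Delta$. In every episode pay $1$ at $x^*$, $\Delta$ at $(x_0,1)$, and zero elsewhere. Action $1$ is worse by $\Delta$.

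All radii exceed $T^{-0.45}\ge8\Delta$, so $\mathcal P_t$ contains a model in which action $1$ reaches $x^*$ surely. The optimistic value of action $1$ is then at least $(t-1)(1+\Delta)$, while that of action $0$ is at most $t-1+LB$. The learner plays $1$ for all $t>T/2$, and its regret is at least $cT^{0.54}$.

### A.3 Ending epochs selectively

Assume now that $\Lambda\le T^{0.1}$. Put $\varepsilon=T^{-1/3}$, $U=2LB$ and $h=(L-2)/2$. Let $w$ be the least multiple of $h$ above $T^{1/4}$, and let $m\in\{1,L\}$ be chosen later.

**Transitions.** At $x_0$, action $1$ selects the sign $+$ and action $0$ selects $-$. Later transitions ignore the action. In each middle layer the walk visits a uniform state among the first $m$ of its sign. It then enters each trigger of its sign with probability $\varepsilon$, and otherwise enters $o$.

Draw an i.i.d. list of state paths for each sign in advance. By Chernoff's bound and a union bound, we may assume that in every stretch of at least $T^{0.9}$ paths, each state occurs $1+o(1)$ times its expected number.

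**Rewards.** The cumulative reward has the form
$$
R(x,a)=\frac{u}{L-2}\,\mathbb 1\{x\text{ is a middle state of sign }+\}+a\rho(x),\qquad\rho(x_0)=0.
$$
In one episode we may move $u$ by at most $h$, or each $\rho(x)$ by at most $\frac12$.

In an initial stage of $2L^2B\le T^{0.52}$ episodes, lower $\rho$ to $-L^2B$ in the middle layers and to $-B$ in layer $L-1$. Afterwards $|u|\le U$, and $\rho$ changes only at one *active* trigger at a time, where it stays in $[-B,B]$. Optimistic values-to-go then lie in $[-U,U+(L+1)B]$. Hence the learner plays $0$ everywhere except possibly at $x_0$ and at the active trigger.

**The choice of sign.** Define the *nominal value* of the sign $\sigma$, selected by action $a$, as
$$
au+Y(x_0,a)+\frac1m\sum_xY(x,0)+Y(o,0),
$$
where $x$ ranges over the reachable middle states of sign $\sigma$. Write the nominal value of $+$ minus that of $-$ as $u+Z$, and note that $|Z|<LB$.

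Since $P\in\mathcal P_t$ and triggers are reached with probability $2L^2\varepsilon$, each optimistic value is at least the nominal value minus $O(L^2B\varepsilon)$. Once a sign has been taken $T^{0.9}$ times after the initial stage, the radii along its paths up to layer $L-2$ are at most $T^{-0.4+o(1)}\le\varepsilon$. The coupling of Lemma 1, with path totals of size $O(LB)$, then gives the matching upper bound. These errors are $O(L^2B\varepsilon)=o(w)$.

As a *warm-up*, hold $u=U$ for $\lfloor T/3\rfloor$ episodes and then $u=-U$ for as many. By the preceding bounds, the disfavored sign is taken at most $\lceil T^{0.9}\rceil$ times in each period. Each sign is thus taken $(\frac13+o(1))T$ times, and from then on
$$
\text{the learner takes }+\text{ if }u+Z\ge w,\quad\text{and }-\text{ if }u+Z\le-w. \tag{3}
$$
We use at most $T/4$ further episodes and then set all rewards to zero. In that time the counts of the pairs used in the warm-up cannot double. An epoch begun after the warm-up can therefore end only through action $1$ at the active trigger.

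**Probes.** A *$\sigma$-probe* holds $u$ fixed and activates an unused trigger $z$ of sign $\sigma$. It raises $\rho(z)$ to $B$, waits $\lceil T^{0.9}\rceil$ episodes, and lowers $\rho(z)$ to $-B$. Probes have three properties.

(a) If the perturbation in force at the start selects $\sigma$ by (3), it is replaced. Otherwise $(z,1)$ would receive more than $T^{0.55}$ visits in one epoch, against at most $T^{0.52}$ earlier visits.

(b) A perturbation drawn after the warm-up that selects the opposite sign by (3) is kept, since it never leads to $z$.

(c) After a $(-)$-probe at $u=-U$, the value of $Z$ in force and its successors are fresh independent copies. Indeed, a redraw occurs by (a). The paths during this probe depend on the perturbations only through their entries at $z$, which do not enter $Z$.

We use $O(L^2)$ probes, taking $o(T)$ episodes in all. Each gives the learner an expected gain of at most $2B\varepsilon$. The initial stage, the warm-up and the probes therefore give a total expected gain of at most $O(LB)=L^{1+o(1)}/\eta$.

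### A.4 The remaining parameters

**Case 4: $\eta\le L^{-3/4}T^{-1/2}$.** Take $m=1$ and $s=\sqrt L/\eta$. Then $Z$ is a sum of $L-1$ independent Laplace variables of variance $2/\eta^2$. By the central limit theorem, $\mathbb P(Z\ge s)=\mathbb P(Z\le-s)\ge\frac15$ for large $L$.

Repeat the following cycle $L^2$ times: make a $(-)$-probe at $u=-U$, raise $u$ to $0$, make another $(-)$-probe, and lower $u$ to $-U$. Let $Z$ and $Z'$ be the values in force during the ascent and the descent. By (3), these two moves gain
$$
\max\{Z,0\}-\max\{Z',0\}+O(w).
$$
This is always at most $O(w)$, since $Z\ge w$ implies $Z'=Z$ by (b).

By (c), with probability at least $\frac1{25}-o(1)$ we have $Z\le-s$ while the next draw is at least $s$. In that event $Z'\ge s$ by (a) and (b). Since $w=o(s)$, the regret is at least
$$
cL^{5/2}/\eta-L^{1+o(1)}/\eta=\Omega(L^{13/4}\sqrt T).
$$

**Case 5: $\eta>L^{-3/4}T^{-1/2}$.** Take $m=L$. Now $Z$ is the sum of a variable with density $\frac\eta2e^{-\eta|z|}$ and an independent centered variable of variance at most $2/\eta^2$. By Chebyshev's inequality, the latter lies in $[-2/\eta,2/\eta]$ with probability at least $\frac12$. Since $L^2w\eta=o(1)$,
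$$
\mathbb P(|Z|\le w)\ge cw\eta,\qquad\mathbb P(|Z|<3w)\le3w\eta .
$$

Make a $(-)$-probe at $u=-U$, and let $Z_0,Z_1,\dots$ be the independent values given by (c). Then repeat the following $L^2$ times: a $(+)$-probe at $u=-2w$, followed by a $(-)$-probe at $u=2w$. The moves of $u$ gain at most $U+4wL^2=O(LB)$.

By (a), a value with $|Z|\ge3w$ cannot survive a full repetition. By (b), a value with $|Z|\le w$ is never replaced. The final value therefore satisfies $|Z|\le w$ with probability at least
$$
\sum_{j<L^2}cw\eta\,(1-3w\eta)^j=\Omega(L^2w\eta).
$$

Finally, spend $\lfloor T/5\rfloor$ episodes on $\Theta(Th/w)$ round trips with $v=2w$ and step $h$. No trigger is active, so the epoch does not end. By (2) and (3), every trip has nonpositive gain, and it gains $-h$ when $|Z|\le w$. The regret is thus at least
$$
c\,L^2w\eta\cdot\frac{Th^2}{w}-\frac{L^{1+o(1)}}\eta=\Omega(L^4\eta T)=\Omega(L^{13/4}\sqrt T).
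$$

The five cases cover all $\eta$ and $\delta$, which proves Proposition 1. ∎
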